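# Exact Maximum Volume Clustering: An Equivalence with Hypergraph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik's *large volume principle* ranks a labeling by the volume of the hypotheses that produce it. *Maximum volume clustering* (MVC) applies the principle to unlabeled data, but it optimizes a spectral surrogate that carries no guarantee on the volume. In this paper, we study the volume itself, for the hypothesis space of an arbitrary similarity graph, and prove three results. First, the logarithm of the volume ratio between the constant labeling and a partition is within *absolute constant factors* of the cut function of a hypergraph on the samples, for all $2^n$ partitions at once. Second, such a hypergraph can be computed in randomized polynomial time. This gives an $O(\sqrt{\log n})$-approximation algorithm for clustering by the true volume, with a relaxed balance constraint. Third, every hypergraph partitioning instance embeds in a volume maximization instance. Hence the two problems have the same approximability, up to constant factors and a polynomial change of size.

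**Keywords:** discriminative clustering, large volume principle, Gaussian orthant probability, hypergraph partitioning, approximation algorithm

## 1. Introduction

A discriminative clustering method selects the partition that is simplest according to some measure of complexity. *Spectral clustering* relaxes a graph cut (Shi and Malik, 2000), and *maximum margin clustering* uses the margin (Xu et al., 2005). Niu et al. (2013) proposed *maximum volume clustering* (MVC), which rests on the *large volume principle* (Vapnik, 1982; El-Yaniv et al., 2008). Its hypotheses form an ellipsoid in $\mathbb R^n$, each partition occupies one orthant, and the best partition is the balanced one whose orthant contains the most volume.

The existing algorithms do not optimize this volume. They replace it by a Rayleigh quotient, motivated by the directions of the long axes of the ellipsoid. Two basic questions therefore remain. Which partitions have a large volume? Can such a partition be found efficiently? Estimating one volume by sampling does not answer either, because there are exponentially many orthants to compare.

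In this paper, we answer both questions for every ellipsoid defined by a graph Laplacian with a diagonal shift. Let $D(y)$ be the logarithm of the volume ratio between the constant labeling and the labeling $y$. We construct two approximations of $D$:

- A *soft-label* approximation, which resembles the soft-label objective of Niu et al. (2013), with a weighted $\ell_1$-norm and penalties at several scales;
- A *hard-label* approximation, which is the cut function of a hypergraph whose hyperedges are the sets visited by walks on the graph.

We then establish three theoretical results:

- Both approximations are within absolute constant factors of $D$. The constants do not depend on the sample size, the graph, the weights or the partition (Theorem 5).
- A balanced partition that minimizes $D$ up to a factor $O(\sqrt{\log n})$, in the usual bi-criteria sense, can be found in randomized polynomial time (Theorem 6 and Corollary 7).
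- Hypergraphs are the right model. Every hypergraph cut problem is a volume problem (Theorem 8), while every quadratic form in the labels can be wrong by a factor of order $n$ (Theorem 9).

Section 2 recalls the principle, and Section 3 defines the problem and the two approximations. The guarantees appear in Section 4 and their converses in Section 5. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendices.

## 2. Large Volume Principle

Let $[n]=\{1,\dots,n\}$ index the samples, with $n\ge2$. Inequalities between vectors or matrices are entrywise, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-one vector. Given a symmetric positive-definite matrix $Q$, the *volume* of a labeling $y\in\{-1,+1\}^n$ is

$$\mathcal V(y):=\operatorname{vol}\{h\in\mathbb R^n \mid h^\top Qh\le1,\ \operatorname{sign}(h)=y\}.$$

Its *power* is $\mathcal P(y):=\mathcal V(y)/\sum_{y'}\mathcal V(y')$. Since orthants are cones, $\mathcal P(y)$ is the probability that $g\sim\mathcal N(0,Q^{-1})$ has sign pattern $y$.

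**Definition 1** *A Stieltjes matrix is a symmetric positive-definite matrix with non-positive off-diagonal entries.*

We assume throughout that $Q$ is a Stieltjes matrix, and regard $-Q_{ij}$ as the similarity of samples $i$ and $j$. In statements about running time, $Q$ has rational entries written in binary.

**Remark 2** The class contains the normalized and unnormalized Laplacians of any graph with non-negative weights, shifted by any positive diagonal matrix. In particular it contains $Q=L_{\rm sym}+I_n/n$, the choice recommended by Niu et al. (2013). It does not contain the shifted kernel matrix used in their hard-label experiments.

For a symmetric positive-definite $A$, let

$$Z(A):=\int_{[0,\infty)^n}\exp(-h^\top Ah/2)\,\mathrm dh .$$

Let $P_A$ be the distribution on $[0,\infty)^n$ with density $\exp(-h^\top Ah/2)/Z(A)$, and $\mathbb E_A$ its expectation. Define

$$m^A:=\mathbb E_A h,\qquad q^A_i:=Z(A_{-i})/Z(A),$$

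where $A_{-i}$ is $A$ without row and column $i$. Thus $m^A$ is the mean response, and $q_i^A$ is the density of $h_i$ at zero. We abbreviate $m:=m^Q$ and $q:=q^Q$. They satisfy $Qm=q$ (Lemma 10). Polar coordinates give

$$\mathcal V(y)=c_nZ(Q\circ yy^\top),\tag{1}$$

with an explicit constant $c_n$ depending only on $n$.

## 3. Exact Maximum Volume Clustering

In this section, we state the clustering problem and construct its two approximations.

### 3.1 Basic Formulation

Define the *volume deficit* of $y$ as

$$D(y):=\ln\frac{\mathcal V(\mathbf 1)}{\mathcal V(y)}.$$

It is non-negative by (1), since $Q\circ yy^\top\ge Q$. Call $y$ *$\beta$-balanced* if each cluster has at least $\beta n$ samples. *Exact MVC* is the problem

$$\min_{y\in\{-1,+1\}^n}D(y)\qquad\text{s.t. $y$ is $\beta$-balanced}.\tag{2}$$

Its solutions are the balanced partitions of maximum volume. Because $-\ln\mathcal P(y)=-\ln\mathcal P(\mathbf 1)+D(y)$, any approximation ratio for (2) also holds for the objective $-\ln\mathcal P(y)$.

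### 3.2 Pinning

Changing sign across an edge forces the nearby responses toward zero. The volume lost depends on how much freedom those responses had, at every scale. We record this information once, independently of $y$, by lowering the mean response one scale at a time.

Let $\kappa:=\operatorname{tr}(Q)\operatorname{tr}(Q^{-1})$, which bounds the condition number of $Q$. Let $L$ be the least integer with $4^L\ge26n\kappa$.

**Definition 3 (Pinning)** *Consider a sequence of pins $(i_t,l_t,\delta_t)$, $t=1,\dots,N$, with locations $i_t\in[n]$, integer levels $1\le l_1\le\dots\le l_N\le L$ and strengths $\delta_t>0$. Placing pin $t$ adds $\delta_t$ to the diagonal entry at $i_t$. Let $Q_t$ be $Q$ after the first $t$ pins, let $K_l$ be the diagonal matrix added by all pins of level $l$, and put $b_t:=2^{-l_t}m_{i_t}$. The sequence is a pinning if*

- **(P1)** $1/2\le\delta_tb_t^2\le1$ *for all $t$;*
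- **(P2)** $m^{Q_{t-1}}_{i_t}\ge b_t/2$ *for all $t$;*
- **(P3)** $m^{Q+K_1+\dots+K_l}\le2^{-l}m$ *for $l=1,\dots,L$.*

Algorithm 1 builds a pinning greedily. An *estimate* of $m^A$ means any vector $\hat m^A$ with $m^A\le\hat m^A\le1.1\,m^A$.

> **Algorithm 1** Pinning
>
> **Input:** Stieltjes matrix $Q$. **Output:** a sequence of pins.
>
> 1. Compute an estimate $\hat m$ of $m$. Set $A\leftarrow Q$ and $l\leftarrow1$.
> 2. Compute an estimate $\hat m^A$.
> 3. If $\hat m^A_i>0.9\cdot2^{-l}\hat m_i$ for some $i$, record the pin $(i,l,4^l/\hat m_i^2)$ and add it to $A$. Otherwise set $l\leftarrow l+1$.
> 4. If $l\le L$, return to Step 2.

**Lemma 4** *Algorithm 1 stops and returns a pinning with $N=O(n\log(n\kappa))$ pins.*

For $Q=L_{\rm sym}+I_n/n$, this is $O(n\log n)$ pins. From now on we fix an arbitrary pinning.

### 3.3 Soft-Label Approximation

For a soft response vector $h\in\mathbb R^n$, define

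$$J(h):=h^\top Qh-2q^\top|h|+q^\top m+\sum_{t=1}^N\delta_t\big(b_t/8-|h_{i_t}|\big)_+^2 ,$$

and let

$$D_{\rm SL}(y):=\min_{u\ge0}J(y\circ u).\tag{3}$$

For fixed $y$, this is a convex quadratic program. The first two terms of $J$ have the form of the objective $\gamma h^\top Qh-2\|h\|_1$ of Niu et al. (2013). Here the weights are determined by $Q$, and there is no regularization parameter.

### 3.4 Hard-Label Approximation

Put $A_l:=Q+K_l$ and $f_l:=A_lm=q+K_lm>0$. A *walk* is a sequence $\omega_0,\dots,\omega_k$ of samples, $k\ge0$, in which consecutive samples differ. Its weight at level $l$ is

$$4^{-l}\,[f_l]_{\omega_0}[f_l]_{\omega_k}\,\frac{\prod_{s=1}^k(-Q_{\omega_{s-1}\omega_s})}{\prod_{s=0}^k[A_l]_{\omega_s\omega_s}}\ \ge0 .$$

For $e\subseteq[n]$, let $\mu(e)$ be the total weight, over all levels, of the walks whose set of visited samples is $e$. This defines a weighted hypergraph on $[n]$. A labeling *cuts* $e$ if it is not constant on $e$, and we set

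$$D_{\rm HL}(y):=\sum_{e\text{ cut by }y}\mu(e).\tag{4}$$

There is a closed form. Write $A[U]$ and $f[U]$ for restrictions to $U\subseteq[n]$. The Neumann series of the inverse (see Lemma 10) gives

$$F(U):=\sum_{e\subseteq U}\mu(e)=\sum_{l=1}^L4^{-l}f_l[U]^\top A_l[U]^{-1}f_l[U].\tag{5}$$

Hence $D_{\rm HL}(y)=F([n])-F(U_+)-F(U_-)$, where $U_+$ and $U_-$ are the clusters of $y$.

## 4. Theoretical Results

Our main theorem says that both approximations have the correct order of magnitude at every partition. It is proved in Appendix A.

**Theorem 5 (Volume–Cut Theorem)** *For every Stieltjes matrix $Q$, every pinning and every $y\in\{-1,+1\}^n$,*

$$D_{\rm SL}(y)\le5\,D(y),\qquad D_{\rm HL}(y)\le1024\,D_{\rm SL}(y),\qquad D(y)\le192\,D_{\rm HL}(y).$$

There is no additive error, so the theorem is informative even when $D(y)$ is far smaller than $-\ln\mathcal P(\mathbf 1)$. We have not tried to optimize the constants.

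The hypergraph in (4) may have exponentially many hyperedges. The next two results, proved in Appendix B, make it usable.

**Theorem 6** *There is a randomized polynomial-time algorithm that, given a Stieltjes matrix $Q$, returns a weighted hypergraph on $[n]$ with at most $24n^2$ hyperedges. With probability at least $3/4$, its cut function $\hat D$ satisfies*

$$D(y)/384\le\hat D(y)\le10^4D(y)\qquad\text{for all }y .$$

Thus any approximation algorithm for weighted hypergraph cuts, under any constraint on the partition, applies to the volume at the cost of a constant factor. In particular:

**Corollary 7** *Given a Stieltjes matrix $Q$, each of the following can be found in randomized polynomial time, with probability at least $2/3$.*

1. *A non-constant $y$ that minimizes $D(y)/\min(\#U_+,\#U_-)$ up to a factor $O(\sqrt{\log n})$.*
2. *For $0<\beta'<\beta\le1/2$ with $\beta'\le1/3$, a $\beta'$-balanced $\hat y$ such that every $\beta$-balanced $y^*$ satisfies*
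$$D(\hat y)\le O\!\left(\frac{\sqrt{\log n}}{\beta-\beta'}\right)D(y^*).$$

## 5. Generality

One might hope that the hypergraphs arising from volumes are special, and admit better algorithms or a simpler description. The following two theorems, proved in Appendix C, limit both hopes.

**Theorem 8 (Embedding Theorem)** *Fix rationals $0<\beta'\le\beta\le1/2$. Given an unweighted hypergraph on $[s]$ with hyperedge set $E$ and cut function $c$, one can construct in polynomial time a Stieltjes matrix of order $n\ge s$ and a scale $\Gamma>0$ with the following properties.*

1. *Every $x\in\{-1,+1\}^s$ has an extension $y\in\{-1,+1\}^n$ with $D(y)\le\Gamma(c(x)+1/3)$, which is $\beta$-balanced if $x$ is.*
2. *Every $y$ with restriction $x$ to $[s]$ satisfies $D(y)\ge\Gamma(c(x)-1/3)$.*
3. *If $y$ is $\beta'$-balanced and $D(y)\le\Gamma\,\#E$, then its restriction is $\beta'$-balanced.*

Suppose that an algorithm returns a $\beta'$-balanced $\hat y$ within a factor $\alpha\ge1$ of the optimum of (2). Let $c^*$ be the value of the best $\beta$-balanced hypergraph cut. The case $c^*=0$ is solved by dynamic programming over connected components, so assume $c^*\ge1$. If $D(\hat y)\le\Gamma\#E$, the restriction of $\hat y$ is $\beta'$-balanced and cuts at most $2\alpha c^*$ hyperedges. Otherwise $\#E\le2\alpha c^*$, and any balanced partition achieves that bound.

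Consequently, a ratio $o(\sqrt{\log n})$ in the second part of Corollary 7 would improve the ratio of Arora et al. (2009) for balanced graph cuts. With $\beta'=\beta=1/2$, exact MVC inherits the hardness of minimum hypergraph bisection. For that problem, Räcke et al. (2018) exclude a ratio $O(s^{1/4-\varepsilon})$ under the Dense vs. Random conjecture. This is evidence that some slack in the balance is necessary.

**Theorem 9** *There is an absolute $c_0>0$ such that, for every sufficiently large odd $n$, some Stieltjes matrix of order $n$ has the following property. If a polynomial $G$ of degree $d$ satisfies $D\le G\le\alpha D$ on $\{-1,+1\}^n$, then $\alpha\ge c_0n/d^2$.*

The case $d=2$ covers the Rayleigh quotient $y^\top Qy/n$ after any shift and rescaling. It also covers the cut function of every weighted graph on the samples.

## 6. Related Works

In this section, we compare our results with earlier work and identify the tools that we borrow.

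### 6.1 Volume Approximation

El-Yaniv et al. (2008) introduced the surrogate $h^\top Qh/\|h\|_2^2$ for transduction. Niu et al. (2013) applied it to clustering, and Niu et al. (2014) extended it to several classes. Their analyses concern the solutions of the surrogate problems, and none of them is used here. The volume of a single convex body can be estimated in randomized polynomial time (Dyer et al., 1991), and we use that algorithm as a subroutine. To our knowledge, no earlier clustering algorithm has a guarantee on the true volume.

### 6.2 Submodular and Hypergraph Partitioning

By total positivity (Karlin and Rinott, 1980), $D$ is a symmetric submodular function of the positive cluster. This alone gives much weaker conclusions than ours. For general symmetric submodular functions given by an oracle, the achievable ratio for sparsest and balanced cuts is of order $\sqrt{n/\ln n}$ (Svitkina and Fleischer, 2011). Moreover, some such functions cannot be approximated by any hypergraph cut function within $o(n^{1/3}/\log^2n)$ (Beideman et al., 2022).

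The partitioning step in Corollary 7 is due to Louis and Makarychev (2016), who build on Arora et al. (2009). We use the weighted statement of Chen et al. (2023). The sampling argument in Theorem 6 follows the approach to cut sparsification of Benczúr and Karger (1996) and Kogan and Krauthgamer (2015).

### 6.3 Gaussian Free Fields

The vector $g\sim\mathcal N(0,Q^{-1})$ is a Gaussian free field, and $P_Q$ is that field above a hard wall. Sharp asymptotics for such fields are known on particular graphs, including lattices (Bolthausen et al., 1995), binary trees (Fels et al., 2024) and lattices with random conductances (Chiarini and Pasqui, 2025). The monotonicity properties in Lemma 10 are standard in this area. Theorem 5 gives up sharp constants in exchange for all graphs and all sign patterns. In that respect it resembles the cover time theorem of Ding et al. (2012).

Walk expansions are classical (Brydges et al., 1982). Lupu (2016) represents the signs of the field exactly through clusters of a random collection of loops, whereas our hypergraph is deterministic and uses open walks weighted by the pins. The dyadic truncation in our proof comes from capacitary inequalities (Maz'ya, 2011). The new ingredients are the pinning and its two-sided comparison with the volume.

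## 7. Conclusions

On any similarity graph, the volume deficit is a hypergraph cut function up to absolute constants, and the hypergraph can be computed in polynomial time. Conversely, every hypergraph cut problem arises in this way. Clustering by the large volume principle can therefore be carried out with a guarantee, and its approximability is that of hypergraph partitioning.

Three questions remain open. First, our algorithm calls a general volume estimator and our constants are large, so a practical version needs more work. Second, the proof uses the signs of the off-diagonal entries of $Q$ and says nothing about other ellipsoids. Third, constant-factor bounds do not identify the limit of the optimal partitions as $n\to\infty$.

## Appendix A. Proofs of Lemma 4 and Theorem 5

### A.1 Auxiliary Lemmas

Let $A$ be a Stieltjes matrix. Call a symmetric $B\ge0$ *admissible* for $A$ if $A+B$ has non-positive off-diagonal entries. We will use the Gibbs variational inequality

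$$\mathrm{KL}(\nu\|P)\ge\mathbb E_\nu X-\ln\mathbb E_P\exp(X).\tag{6}$$

**Lemma 10** *Let $A$ be a Stieltjes matrix and let $B$ be admissible.*

- *(a) $A+B$ is a Stieltjes matrix, and $0\le(A+B)^{-1}\le A^{-1}$.*
- *(b) $Am^A=q^A>0$ and $\mathbb E_Ah^\top Ah=n$.*
- *(c) $m^{A+B}\le m^A$ and $q^{A+B}\ge q^A$. Also $(m_i^A)^2\ge2/(\pi A_{ii})$.*
- *(d) $m_i^Am_j^A\le\mathbb E_Ah_ih_j\le2m_i^Am_j^A$ and $\mathbb E_Ah_ih_jh_kh_l\le24\,m_i^Am_j^Am_k^Am_l^A$.*
- *(e) If $\nu$ has mean $u$, then $\mathrm{KL}(\nu\|P_A)\ge\frac12(u-m^A)^\top A(u-m^A)$.*

**Proof** (a) For $x\neq0$, we have $x^\top(A+B)x\ge|x|^\top(A+B)|x|\ge|x|^\top A|x|>0$. Write $A=\Lambda-W$, where $\Lambda$ is the diagonal part. The symmetric non-negative matrix $\Lambda^{-1/2}W\Lambda^{-1/2}$ has largest eigenvalue below one, hence spectral radius below one. Therefore $A^{-1}=\sum_{k\ge0}\Lambda^{-1}(W\Lambda^{-1})^k$. Each term is non-negative and decreases when $B$ is added.

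(b) Integrate $-\partial_i\exp(-h^\top Ah/2)$ over the orthant for the first identity. Differentiate $Z(\theta A)=\theta^{-n/2}Z(A)$ at $\theta=1$ for the second.

(c) The density of $P_A$ is log-supermodular. Hence any two increasing functions have non-negative covariance (the FKG inequality; Karlin and Rinott, 1980). The density of $P_{A+B}$ with respect to $P_A$ is decreasing, so adding $B$ lowers the expectation of every increasing function. Apply this to $h_i$ and to the indicator of $h_i>\varepsilon$, and note that $q_i^A=\lim_{\varepsilon\downarrow0}P_A(h_i\le\varepsilon)/\varepsilon$. For the last claim, take $B=W$, so that the coordinates become independent half-normal variables.

(d) The first inequality is FKG. Each $h_i$ has a log-concave density on $[0,\infty)$, hence an increasing hazard rate. Such a variable satisfies $\mathbb Eh_i^k\le k!\,(\mathbb Eh_i)^k$ (Barlow et al., 1963). Hölder's inequality gives the other two bounds.

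(e) A Gaussian distribution with covariance $A^{-1}$ and any mean, conditioned on a convex set, has covariance $\preceq A^{-1}$ (Brascamp and Lieb, 1976). This applies to every exponential tilt of $P_A$, so $\ln\mathbb E_A\exp(z^\top(h-m^A))\le z^\top A^{-1}z/2$. Use (6) with $X=z^\top(h-m^A)$ and $z=A(u-m^A)$. ■

For admissible $B$, define

$$\phi_A(B):=\ln\frac{Z(A)}{Z(A+B)}=-\ln\mathbb E_A\exp(-h^\top Bh/2).$$

**Lemma 11** *With $s=(m^A)^\top Bm^A$, we have $\min(s/4,\,1/48)\le\phi_A(B)\le s$.*

**Proof** Let $X=h^\top Bh/2\ge0$. By Lemma 10(d), $s/2\le\mathbb E_AX\le s$ and $\mathbb E_AX^2\le6s^2$. Jensen's inequality gives the upper bound. Also

$$\phi_A(B)\ge1-\mathbb E_A\exp(-X)\ge s/2-3s^2,$$

which is at least $s/4$ when $s\le1/12$. For larger $s$, use $\phi_A(B)\ge\phi_A(B/(12s))$. ■

**Lemma 12** *Suppose that a sequence of pins satisfies (P1) and (P2). Let $T$ be any subset of the pins, and $K_T$ the diagonal matrix that they add. Then $\phi_Q(K_T)\ge\#T/48$.*

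**Proof** Place the pins of $T$ in their original order. Just before pin $t$, the current matrix $A$ satisfies $A\le Q_{t-1}$. By Lemma 10(c), (P2) and (P1), $\delta_t(m^A_{i_t})^2\ge\delta_tb_t^2/4\ge1/8$. By Lemma 11, this pin lowers $\ln Z$ by at least $1/48$. Sum over $T$. ■

### A.2 Proof of Lemma 4

A recorded pin has $\delta_tb_t^2=(m_{i_t}/\hat m_{i_t})^2\in[1/1.21,1]$, and the mean at its location exceeds $0.9\,b_t/1.1$. This gives (P1) and (P2). When level $l$ ends, $m^A\le0.9\cdot2^{-l}\hat m\le2^{-l}m$, which is (P3).

Suppose that $N$ pins have been placed, adding the matrix $K$. By (P1) and Lemma 10(c), $\delta_t\le2\cdot4^LQ_{i_ti_t}$. Hence $K\preceq\theta Q$ with $\theta=2N4^L\kappa$, and $Z(Q+K)\ge(1+\theta)^{-n/2}Z(Q)$. Lemma 12 yields

$$N\le24\,n\ln(1+2N4^L\kappa).$$

Since $4^L=O(n\kappa)$, this forces $N=O(n\log(n\kappa))$. ■

### A.3 Proof of Theorem 5

Fix $y$. Let $B_{ij}=-Q_{ij}$ if $y_i\ne y_j$, and $B_{ij}=0$ otherwise. Then $B$ is admissible for $Q$, and $Q\circ yy^\top=Q+2B$. Write $\phi:=\phi_Q$. By (1), $D(y)=-\ln\mathbb E_Q\exp(-h^\top Bh)$. Monotonicity and Jensen's inequality give

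$$\phi(B)\le D(y)\le2\phi(B).\tag{7}$$

By Lemma 10(b), $m_i^2\le\mathbb E_Q\|h\|_2^2\le n\operatorname{tr}(Q^{-1})$. Therefore

$$\rho:=\max_iQ_{ii}m_i^2\le n\kappa\le4^L/26.\tag{8}$$

Now rescale each coordinate $h_i$ to $h_i/m_i$. With $M=\operatorname{diag}(m)$, this replaces $Q$, $B$ and $K_l$ by $MQM$, $MBM$ and $MK_lM$. We keep $L$ fixed. The values $D$, $D_{\rm SL}$, $D_{\rm HL}$, $\phi(B)$ and $\rho$ are unchanged, as are (P1)–(P3). So we may assume

$$m=\mathbf 1,\qquad q=Q\mathbf 1>0,\qquad b_t=2^{-l_t},\qquad f_l=A_l\mathbf 1.$$

For $u\ge0$, the soft-label objective becomes

$$J(y\circ u)=(\mathbf 1-u)^\top Q(\mathbf 1-u)+2u^\top Bu+\sum_t\delta_t(b_t/8-u_{i_t})_+^2.\tag{9}$$

Let $\mathcal C$ be the set of symmetric $C$ with $0\le C\le B$. For $C\in\mathcal C$, define

$$\Psi_l(C):=f_l^\top\big(A_l^{-1}-(A_l+C)^{-1}\big)f_l.$$

The resolvent identity and completion of the square give

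$$\Psi_l(C)=\mathbf 1^\top C(A_l+C)^{-1}f_l=\min_{p\in\mathbb R^n}\big\{(\mathbf 1-p)^\top A_l(\mathbf 1-p)+p^\top Cp\big\}.\tag{10}$$

By Lemma 10(a), $\Psi_l(C)\le\Psi_l(B)$. The matrix $A_l+B$ is block diagonal with blocks $A_l[U_+]$ and $A_l[U_-]$, so (5) gives

$$D_{\rm HL}(y)=\sum_{l=1}^L4^{-l}\Psi_l(B).$$

The proof has four steps.

**Step 1: $D_{\rm SL}\le5D$.** Put $u=m^{Q+B}$, $\Delta=\mathrm{KL}(P_{Q+B}\|P_Q)$ and $\mathcal E=\frac12\mathbb E_{Q+B}h^\top Bh$. The definition of $\Delta$ and Lemma 10(d,e) give

$$\phi(B)=\Delta+\mathcal E,\qquad u^\top Bu\le2\mathcal E,\qquad(\mathbf 1-u)^\top Q(\mathbf 1-u)\le2\Delta.\tag{11}$$

Let $T$ be the set of pins with $u_{i_t}<b_t/8$. For $t\in T$, Lemma 10(d) and (P1) give

$$\tfrac12\delta_t\,\mathbb E_{Q+B}h_{i_t}^2\le\delta_tu_{i_t}^2\le1/64.$$

Apply (6) with $X=-h^\top K_Th/2$. By Lemma 12,

$$\Delta\ge\frac{\#T}{48}-\frac{\#T}{64}=\frac{\#T}{192}.$$

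The last sum in (9) is therefore at most $\#T/64\le3\Delta$. Hence $J(y\circ u)\le5\Delta+4\mathcal E\le5\phi(B)\le5D(y)$.

**Step 2: $D_{\rm HL}\le1024D_{\rm SL}$.** Take any $u\ge0$. Put $a_l=2^{-l}/32$, and let $[v_l]_i$ be the length of $[0,u_i]\cap[a_l,2a_l]$. The intervals $[a_l,2a_l]$ lie in $[0,1]$ and have disjoint interiors. Thus

$$\sum_l\big|[v_l]_i-[v_l]_j\big|\le|u_i-u_j|,\qquad\sum_l\big(a_l-[v_l]_i\big)\le|1-u_i|,\qquad\sum_l[v_l]_i\le u_i,$$

where all summands are non-negative. We also have $B\ge0$ and

$$x^\top Qx=\sum_{i<j}(-Q_{ij})(x_i-x_j)^2+\sum_iq_ix_i^2,$$

with non-negative coefficients. It follows that

$$\sum_l\Big((a_l\mathbf 1-v_l)^\top Q(a_l\mathbf 1-v_l)+v_l^\top Bv_l\Big)\le(\mathbf 1-u)^\top Q(\mathbf 1-u)+u^\top Bu.\tag{12}$$

Insert $p=v_l/a_l$ in (10) with $C=B$, multiply by $4^{-l}=1024a_l^2$, and sum over $l$. The terms involving $Q$ and $B$ equal $1024$ times the left side of (12). The terms involving $K_l$ split over the pins. Pin $t$ contributes at most $\delta_tb_t^2$, and contributes nothing unless $u_{i_t}<b_t/16$. In that case $\delta_tb_t^2\le256\,\delta_t(b_t/8-u_{i_t})_+^2$. By (9), $D_{\rm HL}(y)\le1024\,J(y\circ u)$. Minimize over $u$.

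**Step 3: a bound on the mean response.** Write $|C|:=\mathbf 1^\top C\mathbf 1$. We claim that, for $C\in\mathcal C$ and $1\le j\le L$,

$$\mathbf 1^\top Cm^{Q+C}\le2^{-j}|C|+\sum_{l=1}^j2^{1-l}\Psi_l(B).\tag{13}$$

Let $G_l=Q+C+K_1+\dots+K_l$ and $u_l=m^{G_l}$ for $0\le l\le L$. By Lemma 10(c) and (P3), $u_l\le2^{-l}\mathbf 1$. By Lemma 10(b,c),

$$G_l(u_{l-1}-u_l)=q^{G_{l-1}}-q^{G_l}+K_lu_{l-1}\le2^{1-l}K_l\mathbf 1\le2^{1-l}f_l .$$

Lemma 10(a) gives $0\le G_l^{-1}\le(A_l+C)^{-1}$, so $u_{l-1}-u_l\le2^{1-l}(A_l+C)^{-1}f_l$. Summing over $l\le j$,

$$m^{Q+C}\le2^{-j}\mathbf 1+\sum_{l=1}^j2^{1-l}(A_l+C)^{-1}f_l .$$

Multiply by $\mathbf 1^\top C\ge0$. Then (10) and $\Psi_l(C)\le\Psi_l(B)$ give (13).

**Step 4: $D\le192D_{\rm HL}$.** For $0\le k\le L-1$, let

$$\psi_k:=\max_{C\in\mathcal C}\big\{\phi(C)-4^{-k}|C|\big\},$$

and let $C_k$ be a maximizer. Lemma 11 gives $\phi(C)\le|C|$, so $\psi_0=0$. For $k\ge1$, using $C_k$ as a candidate for $\psi_{k-1}$ gives

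$$\psi_k-\psi_{k-1}\le3\cdot4^{-k}|C_k|.\tag{14}$$

Let $w=m^{Q+C_k}$. Suppose that $[C_k]_{ij}>0$. The derivative of the objective with respect to the variable $C_{ij}=C_{ji}$ is then non-negative at $C_k$. With Lemma 10(d), this means

$$2\cdot4^{-k}\le\mathbb E_{Q+C_k}h_ih_j\le2w_iw_j .$$

Hence $(w_i+w_j)/2\ge2^{-k}$ on the support of $C_k$, and so $\mathbf 1^\top C_kw\ge2^{-k}|C_k|$. Combining this with (13) for $j=k+1$,

$$4^{-k}|C_k|\le2^{1-k}\sum_{l=1}^{k+1}2^{1-l}\Psi_l(B).$$

Substitute into (14), sum over $k$, and use $\sum_{k\ge l-1}2^{1-k}=2^{3-l}$. This gives $\psi_{L-1}\le48D_{\rm HL}(y)$, and therefore

$$\phi(B)\le48\,D_{\rm HL}(y)+4^{1-L}|B|.$$

It remains to absorb the last term. By Lemma 10(c), every entry of $u=m^{Q+B}$ is at least $\sqrt{2/(\pi\rho)}$. By (11), $\phi(B)\ge u^\top Bu/2\ge|B|/(\pi\rho)$. By (8), $4^{1-L}|B|\le(4\pi/26)\phi(B)\le\phi(B)/2$. Thus $\phi(B)\le96D_{\rm HL}(y)$, and (7) completes the proof. ■

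## Appendix B. Proofs of Theorem 6 and Corollary 7

### B.1 Proof of Theorem 6

**Step 1: computing the pins.** Dyer et al. (1991) estimate the volume of a convex body, given a membership oracle and inner and outer balls. Their algorithm has relative error $\varepsilon$ and failure probability $\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.

By (1), it yields a rational vector $\hat q^A$ with $q^A\le\hat q^A\le1.1q^A$. Since $A^{-1}\ge0$, the vector $A^{-1}\hat q^A$ is an estimate of $m^A$. By Lemma 4, Algorithm 1 needs polynomially many estimates. Its matrices have polynomial bit length, because the pins at $i$ are integer multiples of $\hat m_i^{-2}$. We make all estimates correct with probability at least $0.9$, and stop the run if it exceeds the bound of Lemma 4.

Replace $f_l$ by the known vector $\hat f_l=\hat q^Q+K_l\hat m$, which satisfies $f_l\le\hat f_l\le1.1f_l$. This multiplies each walk weight by a factor in $[1,1.21]$. Denote the resulting versions of $\mu$, $F$ and $D_{\rm HL}$ by $\tilde\mu$, $\tilde F$ and $\tilde D$. By (5), $\tilde F$ can be evaluated exactly.

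**Step 2: dividing the hyperedges into classes.** For $U\subseteq[n]$, the hyperedges contained in $U$ have cut function $S\mapsto\tilde F(U)-\tilde F(S)-\tilde F(U\setminus S)$. This function is symmetric and submodular, so a minimum nontrivial cut $U=U_1\cup U_2$ can be found with $O(n^3)$ evaluations (Queyranne, 1998). Let $M_U$ be its value, and call the hyperedges counted in $M_U$ the *class* of $U$.

Start from $U=[n]$ and recurse on $U_1$ and $U_2$. The resulting $n-1$ classes partition the hyperedges of size at least two. If $y$ is not constant on $U$, minimality gives

$$M_U\le\tilde D(y).\tag{15}$$

**Step 3: sampling from a class.** Fix a level $l$ and distinct samples $v_1,\dots,v_j$, and put $S_s=\{v_1,\dots,v_s\}$. Consider the walks inside a set $R$ whose first $j$ distinct samples are $v_1,\dots,v_j$, in this order. Their total weight is zero unless $S_j\subseteq R$. In that case, splitting each walk at its first visits shows that the weight is

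$$4^{-l}[\hat f_l]_{v_1}\prod_{s=1}^{j-1}\Big(\sum_{i\in S_s}\big[A_l[S_s]^{-1}\big]_{v_si}(-Q_{iv_{s+1}})\Big)\cdot\big[A_l[R]^{-1}\hat f_l[R]\big]_{v_j}.$$

The weight of those walks that belong to the class of $U$ is the value at $R=U$, minus the values at $R=U_1$ and $R=U_2$. We can therefore draw $(l,v_1)$ and then $v_2,v_3,\dots$ from their exact conditional distributions, stopping at each stage with the leftover probability. After at most $n$ stages, we obtain each hyperedge $e$ of the class with probability $\tilde\mu(e)/M_U$.

**Step 4: concentration.** From every class with $M_U>0$, draw $k=24n$ independent hyperedges and give each the weight $M_U/k$. For fixed $y$, the resulting cut value $\hat D(y)$ is a sum of independent variables, and its mean is $\tilde D(y)$. By (15), each variable lies in $[0,\tilde D(y)/k]$. The Chernoff bound gives

$$\Pr\big(|\hat D(y)-\tilde D(y)|>\tilde D(y)/2\big)\le2\exp(-k/12).$$

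A union bound over the $2^{n-1}$ partitions gives failure probability at most $2^n\exp(-2n)<0.1$. On success, Theorem 5 yields

$$D/384\le D_{\rm HL}/2\le\hat D\le1.5\cdot1.21\cdot5120\,D\le10^4D.\qquad■$$

### B.2 Proof of Corollary 7

For weighted hypergraphs, the ratio of the cut weight to the size of the smaller side can be minimized within a factor $\alpha=O(\sqrt{\log n})$ in randomized polynomial time (Louis and Makarychev, 2016; Chen et al., 2023, Theorem 1).

Polynomially bounded integer weights suffice here. Indeed, a disconnected hypergraph has a zero cut. Otherwise, let $\tau$ be the largest number such that the hyperedges of weight at least $\tau$ connect all vertices, and let $H$ be the number of hyperedges. Every nontrivial cut weighs at least $\tau$, and some cut weighs at most $H\tau$. Rounding weights up to multiples of $\tau/H$ and capping them at $3\lceil\alpha\rceil nH\tau$ therefore loses at most a factor two.

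The first claim now follows from Theorem 6. For the second, we use the standard peeling argument. Start with $R=[n]$. While $\#R>(1-\beta')n$, apply the ratio algorithm to the hyperedges $e\cap R$, and remove the smaller side $T$ from $R$.

At each step, both clusters of $y^*$ have at least $(\beta-\beta')n$ samples in $R$. The step therefore cuts weight at most

$$\frac{\alpha\,\#T\,\hat D(y^*)}{(\beta-\beta')n}.$$

At the end, $\beta'n\le(1-\beta')n/2\le\#R\le(1-\beta')n$, so the partition $\hat y$ defined by $R$ is $\beta'$-balanced. Every hyperedge cut by $\hat y$ was cut at some step, and the sizes $\#T$ sum to at most $n$. Hence $\hat D(\hat y)\le\alpha\hat D(y^*)/(\beta-\beta')$, and Theorem 6 transfers this bound to $D$. Repeating each call of the ratio algorithm makes its total failure probability smaller than $1/12$. ■

## Appendix C. Proofs of Theoretical Results in Section 5

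In this appendix, $g\sim\mathcal N(0,Q^{-1})$, and $\Phi$ is the standard normal distribution function.

### C.1 Proof of Theorem 8

**Step 1: construction.** Add singleton hyperedges, with repetition, until all vertices have the same positive degree. This does not change $c$. Let $\sigma$ be the number of incidences $v\in e$, so that $s,\#E\le\sigma$. Put $r=C_0\sigma^2$ for a sufficiently large integer $C_0$ depending only on $\beta'$, and put $\Gamma=r^7\ln2$. Build a graph containing $[s]$ as follows.

- Each hyperedge has a *hub*, joined to $r^7$ *leaves* by edges of weight $r^{-9}$.
- Each incidence $v\in e$ has a *chain* of $r^{12}+1$ *joints*. The first joint is $v$, and the last is joined to the hub of $e$ by a unit edge.
- Consecutive joints are connected by $2r^8$ disjoint paths of two unit edges. Their inner vertices are *midpoints*.

Let $Q$ be the Laplacian of this graph, with $r^{-4}$ added on the diagonal at each $v\in[s]$. In electrical terms, each $v\in[s]$ is grounded through resistance $r^4$.

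Variances of $g$ and of its differences are effective resistances. Consecutive joints are connected through resistance $r^{-8}$, and a whole chain has resistance $r^4$. Thus $\operatorname{Var}(g_i)\le2r^9$ at leaves and $\operatorname{Var}(g_i)\le3r^4$ elsewhere. Given the joints and hubs, the remaining coordinates are independent. A leaf is centered at its hub with variance $r^9$, and a midpoint is centered at the average of its joints with variance $1/2$.

**Step 2: upper bound.** Extend $x$ to $y$ by giving each chain the label of its first joint. A hub and its leaves receive the common label of their hyperedge if it is uncut, and $+1$ otherwise.

Choose $z$ with sign pattern $y$ as follows. Let $|z_i|=r^3$ on $[s]$ and on the chains, hubs and leaves of cut hyperedges. For an uncut hyperedge, let $|z_i|$ rise linearly from $r^3$ to $r^5$ along its chains, and equal $r^5$ on its hub and leaves. Each chain contributes at most $r^6$ to $z^\top Qz$, each unit edge at a hub at most $4r^6$, and each diagonal term $r^2$. So $z^\top Qz\le6\sigma r^6$.

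Let $\mathcal A$ be the symmetric set defined by $|g_i|<|z_i|$ for all $i$ except the leaves of cut hyperedges. There are $O(\sigma r^{20})$ vertices, so Gaussian tail bounds give $\Pr(g\in\mathcal A)\ge1/2$. By symmetry,

$$\Pr(g\in z+\mathcal A)=\exp(-z^\top Qz/2)\,\mathbb E\big[\cosh(z^\top Qg);\,g\in\mathcal A\big]\ge\tfrac12\exp(-3\sigma r^6).$$

On this event, all constrained coordinates have the signs $y$. Given those coordinates, each remaining leaf is independently positive with probability at least $1/2$. Therefore

$$D(y)\le-\ln\mathcal P(y)\le\Gamma c(x)+O(\sigma r^6).\tag{16}$$

Taking $x=\mathbf 1$ also shows that $-\ln\mathcal P(\mathbf 1)=O(\sigma r^6)$.

**Step 3: lower bound.** Call a labeling $y$ *regular* if all joints of each chain agree, and fewer than $r^8$ midpoints in total disagree with their joints.

Suppose that two consecutive joints disagree. Their responses differ by at most one, except with probability $2\exp(-r^8/2)$. If they also have opposite signs, their average lies in $[-1/2,1/2]$. Each of the $2r^8$ midpoints between them then takes its prescribed sign with probability at most $\Phi(1/\sqrt2)<1$.

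Suppose instead that the joints agree but at least $r^8$ midpoints do not. Each of these has conditional probability at most $1/2$ of taking its prescribed sign. In both cases $\mathcal P(y)\le\exp(-\Omega(r^8))$. Hence every irregular $y$ has $D(y)>\Gamma\sigma$, and satisfies the second claim.

Now let $y$ be regular, with restriction $x$. The hub of each cut hyperedge has a neighboring joint of opposite label. When $\operatorname{sign}(g)=y$, the absolute response of that hub is at most its absolute difference from that joint. The difference has variance at most one. If it is at most $r^4$ in absolute value, each leaf of the hub takes its prescribed sign with probability at most $\Phi(r^{-1/2})$. Thus

$$\mathcal P(y)\le2\sigma\exp(-r^8/2)+\Phi(r^{-1/2})^{r^7c(x)}.$$

The second term is the larger one, and $\Phi(\varepsilon)\le\exp(\varepsilon)/2$ for $\varepsilon\ge0$. Consequently,

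$$D(y)\ge\Gamma c(x)-O(\sigma r^{13/2}).\tag{17}$$

For large $C_0$, the errors in (16) and (17) are at most $\Gamma/3$.

**Step 4: balance.** Each $v\in[s]$, together with its chains, accounts for the same number $n_0\ge r^{20}$ of vertices. There are $n_1\le r^8$ hubs and leaves. Append $n_1$ isolated vertices with diagonal entry one. Their labels do not affect $D$, and now $n=sn_0+2n_1$.

In Step 2, label the isolated vertices opposite to the hubs and leaves. Then $\mathbf 1^\top y=n_0\mathbf 1^\top x$. Since $\beta$-balance means $|\mathbf 1^\top y|\le(1-2\beta)n$, the first claim follows.

If $D(y)\le\Gamma\#E$, then $y$ is regular, so $|\mathbf 1^\top y-n_0\mathbf 1^\top x|\le4r^8$. If $y$ is also $\beta'$-balanced, then

$$|\mathbf 1^\top x|\le(1-2\beta')s+6r^{-12}.$$

The left side is an integer and $\beta'$ is a fixed rational. For large $C_0$, the last term can therefore be dropped, which proves the third claim. ■

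### C.2 Proof of Theorem 9

Let $n=2k+1$. Take a star whose center is joined to $k$ *terminals* with weight $1$ and to $k$ *leaves* with weight $1/k$. Let $Q$ be its Laplacian with $k^{-2}$ added at the center. The center response $g_0$ has variance $k^2$. Given $g_0$, the other responses are independent with mean $g_0$, and have variance $1$ at terminals and $k$ at leaves. Considering the event $g_0>k^{3/4}$ shows that $\mathcal P(\mathbf 1)\ge1/4$ for large $k$.

Let $y_T$ be negative exactly on a nonempty set $T$ of terminals. Considering the event $0<g_0<1$ gives

$$\mathcal P(y_T)\ge\Omega(1/k)\,\Phi(-1)^k\,2^{-k}.$$

If $g_0>\sqrt k$, a given terminal is negative with probability at most $\exp(-k/2)$. If $g_0\le\sqrt k$, all leaves are positive with probability at most $\Phi(1)^k$. Hence $\mathcal P(y_T)\le\exp(-k/2)+\Phi(1)^k$. For large $k$, it follows that

$$c_1k\le D(y_T)\le c_2k$$

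for every nonempty $T$, with absolute constants $c_1,c_2>0$.

Let $p(j)$ be the average of $G(y_T)$ over sets $T$ of size $j$, where $y_\emptyset=\mathbf 1$. By symmetrization, $p$ extends to a polynomial of degree at most $d$. It satisfies $p(0)=0$, $p(1)\ge c_1k$, and $0\le p(j)\le\alpha c_2k$ for $j=0,\dots,k$.

We use the following form of Markov's inequality (Nisan and Szegedy, 1994). If $0\le p(j)\le b$ at these integers and $|p'|\ge a$ somewhere in $[0,k]$, then $(\deg p)^2\ge ak/(a+b)$. Taking $a=c_1k$ and $b=\alpha c_2k$ gives $d^2\ge c_1k/(c_1+\alpha c_2)$. Since $\alpha\ge1$, the theorem follows. ■

## References

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

R. E. Barlow, A. W. Marshall, and F. Proschan. Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, 34:375–389, 1963.

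C. Beideman, K. Chandrasekaran, C. Chekuri, and C. Xu. Approximate representation of symmetric submodular functions via hypergraph cut functions. In *FSTTCS*, 2022.

A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

E. Bolthausen, J.-D. Deuschel, and O. Zeitouni. Entropic repulsion of the lattice free field. *Communications in Mathematical Physics*, 170:417–443, 1995.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

D. Brydges, J. Fröhlich, and T. Spencer. The random walk representation of classical spin systems and correlation inequalities. *Communications in Mathematical Physics*, 83:123–150, 1982.

A. Chen, L. Orecchia, and E. Tani. Submodular hypergraph partitioning: Metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920, 2023.

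A. Chiarini and E. Pasqui. Hard wall repulsion for the discrete Gaussian free field in random environment on $\mathbb Z^d$, $d\ge3$. arXiv:2510.24562, 2025.

J. Ding, J. R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175:1409–1471, 2012.

M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38(1):1–17, 1991.

R. El-Yaniv, D. Pechyony, and V. Vapnik. Large margin vs. large volume in transductive learning. *Machine Learning*, 72(3):173–188, 2008.

M. Fels, L. Hartung, and O. Louidor. Gaussian free field on the tree subject to a hard wall I: Bounds. arXiv:2409.00541, 2024.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10:467–498, 1980.

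D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. In *ITCS*, 2015.

A. Louis and Y. Makarychev. Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion. *Theory of Computing*, 12, 2016.

T. Lupu. From loop clusters and random interlacements to the free field. *Annals of Probability*, 44:2117–2146, 2016.

V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

G. Niu, B. Dai, L. Shang, and M. Sugiyama. Maximum volume clustering: A new discriminative clustering approach. *Journal of Machine Learning Research*, 14:2641–2687, 2013.

G. Niu, B. Dai, M. C. du Plessis, and M. Sugiyama. Transductive learning with multi-class volume approximation. In *ICML*, 2014.

M. Queyranne. Minimizing symmetric submodular functions. *Mathematical Programming*, 82:3–12, 1998.

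H. Räcke, R. Schwartz, and R. Stotz. Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection. In *SPAA*, 2018.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

V. N. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer, 1982.

L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. In *Advances in Neural Information Processing Systems 17*, 2005.
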